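\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MCerr}{\textnormal{MC-Err}}
\newcommand{\Regret}{\textnormal{Regret}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Least-Squares Proof of the Efficient Reduction\\
from Online Learning to Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

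\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Farina and Perdomo that
any no-regret learner over a class $\cH$ can be efficiently converted into an
$\cH$-multicalibrated forecaster. Their proof combines a brief regret calculation
with an imported result: expected variational inequalities (EVIs) can be solved
in time polynomial in the dimension and in $\log(1/\eps)$. That result carries
the difficulty. It is proved using the ellipsoid method, a duality argument, and
a second convex program that recovers the distribution.

We replace all three by one recursive least-squares fit, whose residuals give the
forecast probabilities in closed form. The analysis consists of expanding a
square, applying Cauchy--Schwarz, and computing a determinant. It covers
arbitrary bounded tests and general convex outcome sets, and keeps the
polylogarithmic dependence on the accuracy.
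\end{abstract}

\tableofcontents

\section{Introduction}

A multicalibrated forecaster makes errors that no test in a given class can
correlate with \cite{HKRR18}. Online algorithms with this property were long
designed for one kind of outcome or one kind of test at a time. Farina and
Perdomo \cite{FP26} recently gave a single template, modeled on the
Gordon--Greenwald--Marks reduction for $\Phi$-regret \cite{GGM08}. A no-regret
learner proposes a test, and the forecaster replies with a distribution that
nearly passes this test whatever the outcome.

Once such distributions are available, the guarantee follows from the definition
of regret. The substance of the efficient reduction is that they exist and can be
found quickly, even for a discontinuous test in high dimension. For this,
\cite[Fact~1]{FP26} appeals to the ellipsoid-against-hope algorithm of
\cite{ZAT25}. Online gradient descent is an elementary alternative, but its cost
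is exponentially larger in the number of bits of accuracy. This leaves a question.

\begin{enumerate}[label={(Q)}]
\item Can the whole reduction, with its fast running time, be proved by an
argument as elementary as the analysis of the perceptron?
\end{enumerate}

\noindent We show that it can.

\subsection{Background: Online Forecasting and EVIs}

Let $\cX$ be a set of contexts, $\cY\subset\R^d$ a compact convex set of outcomes,
and $\cH$ a class of bounded tests $h:\cX\times\cY\to\R^d$. Norms without a
subscript are Euclidean.

\begin{definition}[Online Multicalibration]
In round $t$ the forecaster sees $x_t\in\cX$ and announces a distribution $\cD_t$
on $\cY$. An adversary then picks $y_t\in\cY$. The error against $h\in\cH$ is
\[
  \MCerr_T(h)\coloneqq\sum_{t=1}^T
  \E_{p\sim\cD_t}\big[h(x_t,p)^\top(y_t-p)\big].
\]
The forecaster is $\cH$-multicalibrated if this is at most $o(T)$ for every
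$h\in\cH$, whatever the adversary does.
\end{definition}

\begin{definition}[Expected Variational Inequality]
A distribution $\cD$ on $\cY$ is an $\eps$-solution of the EVI for
$S:\cY\to\R^d$ if $\E_{p\sim\cD}[S(p)^\top(y-p)]\le\eps$ for all $y\in\cY$.
\end{definition}

Statements about running time use the regularity condition of \cite{FP26}. There
$R=\poly(d)$; we keep $R$ as a parameter.

\begin{definition}[Well-bounded set]
The set $\cY$ is $R$-well-bounded if it lies in the ball of radius $R$ about the
origin and contains some ball of radius $1$.\footnote{If $\cY$ is not
full-dimensional, we work in coordinates on its affine hull, which we take to be
given. An affine change of variables turns an EVI into an EVI, and every compact
convex set other than a point is well-bounded in suitable coordinates.}
\end{definition}

We access $\cY$ through a \emph{separation oracle}. Given $p$, it either reports
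$p\in\cY$ or returns a vector $a$ with $a^\top(y-p)\ge0$ for all $y\in\cY$, which
we scale so that $\frac12\le\|a\|\le1$. Both \cite{FP26} and \cite{ZAT25} treat
separation, linear optimization and membership oracles as interchangeable.
Section~\ref{sec:oracles} covers the other two.

\subsection{Contributions and Techniques}

We reprove the main theorem of \cite{FP26}. It is Theorem~2 there, made formal by
their Theorem~4, Fact~1 and Section~2.1.1.

\begin{theorem}[\cite{FP26}, Informal]
Any online learner over $\cH$ yields, as a black box, a forecaster whose
multicalibration error exceeds the learner's regret by at most a prescribed
$\gamma>0$. The overhead in round $t$ is polynomial in $d$ and $\log(t/\gamma)$.
Conversely, any $\cH$-multicalibrated forecaster yields a solver for the EVIs of
the tests in $\cH$.
\end{theorem}

\paragraph{Probabilities from Residuals.}
Solving an EVI comes down to finding positive weights under which certain vectors
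$g_1,\dots,g_N$ nearly cancel. Least squares supplies such weights, except for
their signs. If $z$ minimizes $\|z\|^2+\sum_k(1-g_k^\top z)^2$, the normal
equations say
\[
  \sum_k(1-g_k^\top z)\,g_k=z .
\]
We choose each $g_k$ to have nonpositive inner product with the current fit, and
scale it to a fixed small length in the metric of that fit. Then $z$ stays
polynomially bounded, every residual $1-g_k^\top z$ is at least $\frac12$, and
the total scale of the vectors grows exponentially in $\sqrt N$. Dividing the
normal equations by the total weight finishes the proof.

\paragraph{What Is Simplified.}
The existing proof establishes the containment and volume bounds of the ellipsoid
method, infers by duality that some mixture of the queried points is a solution,
and solves another program to find that mixture. Ours has one loop, followed by a
formula for the mixture. Section~\ref{sec:proof} is complete as it stands and
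uses only elementary linear algebra. In particular, it invokes no minimax or
fixed-point theorem and no optimization subroutine.

The regret calculation and the converse already take only a few lines in
\cite{FP26}. We include them for completeness and claim no novelty for them. Nor
do we claim a faster algorithm. Our number of test evaluations is quadratic in
$\log(1/\eps)$, where the ellipsoid method's is linear. It meets the
$\poly(d,\log(1/\eps))$ bounds on time and support size stated in
\cite[Fact~1]{FP26}.

\subsection{Related Work}

\paragraph{Multicalibration.}
Forecasting so as to defeat one aggregated test per round underlies defensive
forecasting \cite{VTS05}, forecast hedging \cite{FH21}, and the algorithm of
\cite{NRRX23}. The reduction of \cite{FP26} allows an arbitrary learner, and
answers a high-dimensional form of a question from \cite{GJRR24}.

\paragraph{EVIs and Certificates.}
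The solver of \cite{ZAT25} builds on \cite{PR08,FPi24}. Its two phases are
described in \cite[Appendix~A.2]{FP26b}, and later work such as \cite{DFZ26} uses
the same framework. The second convex program is known to be avoidable.
Nemirovski, Onn and Rothblum \cite{NOR10} recover the weights by a backward pass
through a run of the ellipsoid method; see also \cite{RN23}. Dadush, V\'egh and
Zambelli \cite{DVZ22}, extending \cite{BT85}, extract them from certified
quadratic forms attached to a cutting-plane or rescaling method. Both approaches
add a certificate construction to a separately analyzed feasibility algorithm.

The \emph{statement} of our Lemma~\ref{lem:balance} is essentially the
approximate conic Farkas problem of \cite{DVZ22}, which they solve with fewer
queries by heavier methods. Our passage from $\R^d$ to $\R^{d+1}$ is the standard
conic embedding, which they also use.

\paragraph{Perceptrons and Rescaling.}
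Without its scaling step, our recursion is the second-order perceptron of
Cesa-Bianchi, Conconi and Gentile \cite{CCG05}, and Step~1 of our analysis is the
usual perceptron estimate. Normalizing cuts in the current metric and tracking a
determinant comes from the rescaling algorithms of \cite{DVZ20,HR17}, which
follow \cite{Bet04,DV08}. These alternate an inner first-order method with an
outer change of metric, and \cite{DVZ18} adds a pull-back procedure to obtain
weights. A self-normalized rank-one update also appears in recent work on inverse
optimization \cite{CGG26}. Seeking positive weights by projecting a positive
vector onto a kernel is familiar from Chubanov's method \cite{Chu15}. What we
have not seen before is that one fixed normalization, $\theta=1/(2\sqrt N)$,
makes the final residuals of a single least-squares recursion an exponentially
accurate certificate.

\section{An Elementary Proof of the Reduction and Its Converse}
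\label{sec:proof}

We first show how to make vectors cancel, then solve EVIs, and finally deduce the
theorem. In this section we count real arithmetic operations, including square
roots. Bit complexity is treated in Section~\ref{sec:bits}.

\subsection{Balancing Vectors via Least Squares}

Call a procedure a \emph{responder} if, on any query $z\in\R^n$, it returns a
vector $v\in\R^n$ with $\|v\|\le1$ and $v^\top z\le0$.

\begin{algorithm}[ht]
\caption{Balancing by least squares}\label{alg:balance}
\DontPrintSemicolon
\KwData{A responder on $\R^n$ and an accuracy $\delta\in(0,1)$}
Set $m=2n\lceil3\log_2(4n/\delta)\rceil$, \ $N=m^2$, \ $\theta=1/(2m)$, \
$A_0=I$, \ $w_0=z_0=0$\;
\For{$k=1,\dots,N$}{
  Query $z_{k-1}$ and receive $v_k$ (if $v_k=0$, put all weight on it and stop)\;
  Let $g_k=\lambda_kv_k$, with $\lambda_k>0$ chosen so that
  $g_k^\top A_{k-1}^{-1}g_k=\theta$\;
  Set $A_k=A_{k-1}+g_kg_k^\top$, \ $w_k=w_{k-1}+g_k$, \ $z_k=A_k^{-1}w_k$\;
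}
Output weights $\alpha_k$ proportional to $\lambda_k(1-g_k^\top z_N)$ and summing
to $1$\;
\end{algorithm}

\begin{lemma}\label{lem:balance}
The weights output by Algorithm~\ref{alg:balance} are nonnegative and satisfy
$\|\sum_k\alpha_kv_k\|\le\delta$. The algorithm makes
$\cO(n^2\log^2(2n/\delta))$ queries, with $\cO(n^2)$ operations per query.
\end{lemma}

\begin{proof}
Write $\|x\|_{(k)}^2=x^\top A_k^{-1}x$. Since $A_k\succeq A_{k-1}\succeq I$, these
norms are nonincreasing in $k$.

\emph{Step 1: the fit stays small.} Because $g_k^\top z_{k-1}\le0$,
\[
  \|w_k\|_{(k)}^2\le\|w_{k-1}+g_k\|_{(k-1)}^2
  =\|w_{k-1}\|_{(k-1)}^2+2g_k^\top z_{k-1}+\theta
  \le\|w_{k-1}\|_{(k-1)}^2+\theta .
\]
Hence $\|z_N\|^2\le z_N^\top A_Nz_N=\|w_N\|_{(N)}^2\le N\theta=m/2$.

\emph{Step 2: the residuals are positive.} By Cauchy--Schwarz,
\[
  |g_k^\top z_N|\le\|g_k\|_{(N)}\|w_N\|_{(N)}\le\sqrt{\theta\cdot m/2}=\tfrac12 ,
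\]
so $r_k\coloneqq1-g_k^\top z_N$ lies in $[\frac12,\frac32]$.

\emph{Step 3: the total weight is large.} Let $\Lambda=\sum_k\lambda_k$. The
eigenvalues of $A_N$ are at most $1+\sum_k\|g_k\|^2\le1+\Lambda^2$, and each
update multiplies the determinant by $1+g_k^\top A_{k-1}^{-1}g_k$. Therefore
\[
  (1+\Lambda^2)^n\ge\det A_N=(1+\theta)^N\ge2^{\theta N}=2^{m/2}.
\]

The equation $A_Nz_N=w_N$ rearranges to $\sum_kr_k\lambda_kv_k=z_N$. The three
steps now give
\[
  \Big\|\sum_k\alpha_kv_k\Big\|^2
  =\frac{\|z_N\|^2}{\big(\sum_kr_k\lambda_k\big)^2}
  \le\frac{2m}{\Lambda^2}
  \le\frac{2m}{2^{m/(2n)}-1}\le\delta^2,
\]
by the choice of $m$. The cost per query is that of a rank-one update of
$A_k^{-1}$.
\end{proof}

\subsection{Solving EVIs by Balancing Affine Functions}

The affine function $y\mapsto S(p)^\top(y-p)$ vanishes at $p$. This provides a
responder for queries that correspond to points of $\cY$, and the separation
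oracle answers the others.

\begin{lemma}\label{lem:evi}
Let $\cY$ be $R$-well-bounded, let $S:\cY\to\R^d$ satisfy $\|S(p)\|\le B$ for all
$p$, and let $0<\eps\le B$. An $\eps$-solution of the EVI for $S$ can be computed
deterministically in $\cO(d^2\log^2(2dRB/\eps))$ steps. Each step uses $\cO(d^2)$
operations, at most one oracle call and at most one evaluation of $S$, and
contributes at most one point to the support.
\end{lemma}

\begin{proof}
Divide $S$ and $\eps$ by $B$, so that $B=1$. Identify $v=(a,b)\in\R^{d+1}$ with
the function $v(y)=a^\top y+b$. Given a query $z=(u,s)$ with $s>0$, put $p=u/s$,
so that $v^\top z=s\,v(p)$. Respond with
\[
  v(y)=\begin{cases}
    S(p)^\top(y-p) & \text{if $s>0$ and $p\in\cY$,}\\
    a^\top y+\min\{R,-a^\top p\} & \text{if $s>0$ and the oracle returns $a$ at $p$,}\\
    1 & \text{if $s\le0$.}
  \end{cases}
\]
In each case $v^\top z\le0$. Call responses of the last two kinds \emph{cuts},
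and let $c$ be the center of a unit ball in $\cY$. Cuts are nonnegative on $\cY$.
They are also at least $\frac12$ at $c$, since in the second case
$v(c)=v(c-a/\|a\|)+\|a\|$.

Every response has $\|a\|\le1$ and $|b|\le R$; in the second case, use
$-a^\top p\ge-a^\top c\ge-R$. So $\|v\|\le2R$, and likewise $\|(y,1)\|\le2R$ for
$y\in\cY$. Lemma~\ref{lem:balance}, applied to the vectors $v/(2R)$ with
$\delta=\eps/(40R^3)$, gives
\begin{equation}\label{eq:balanced}
  \sum_k\alpha_kv_k(y)\le\frac{\eps}{10R}\qquad\forall y\in\cY .
\end{equation}

Let $\beta$ be the total weight on responses of the first kind, each of which is
at least $-2R$ on $\cY$. Taking $y=c$ in \eqref{eq:balanced} gives
$\frac12(1-\beta)-2R\beta\le\frac14$, so $\beta\ge1/(10R)$. Now drop the cuts
from \eqref{eq:balanced} and divide by $\beta$. The result says that the
distribution with mass $\alpha_k/\beta$ on the point $p_k$ of each remaining
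response is an $\eps$-solution.
\end{proof}

\subsection{From Online Learning to Multicalibration}

An online learner over $\cH$ picks $h_t$ and then observes a linear loss $f_t$.
Its regret against $h\in\cH$ is
$\Regret_T(h)=\sum_{t=1}^T\big(f_t(h_t)-f_t(h)\big)$.
Algorithm~\ref{alg:forecast} is the reduction of \cite{FP26}.

\begin{algorithm}[ht]
\caption{The forecaster of Farina and Perdomo}\label{alg:forecast}
\DontPrintSemicolon
\KwData{An online learner over $\cH$ and tolerances $\eps_1,\eps_2,\dots$}
\For{$t=1,2,\dots$}{
  Observe $x_t$ and obtain $h_t$ from the learner\;
  Announce an $\eps_t$-solution $\cD_t$ of the EVI for $h_t(x_t,\cdot)$\;
  Observe $y_t$ and give the learner
  $f_t(h)=-\E_{p\sim\cD_t}[h(x_t,p)^\top(y_t-p)]$\;
}
\end{algorithm}

\begin{theorem}[\cite{FP26}]\label{thm:main}
For every compact convex $\cY$, every learner and every $h\in\cH$,
Algorithm~\ref{alg:forecast} satisfies
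\[
  \MCerr_T(h)\le\Regret_T(h)+\sum_{t=1}^T\eps_t .
\]
If $\cY$ is $R$-well-bounded, $\|h_t(x_t,p)\|\le B$ for all $p$, and
$0<\eps_t\le B$, then $\cD_t$ can be computed with $\poly(d,\log(2RB/\eps_t))$
operations, oracle calls and evaluations of $h_t$. Its support size obeys the
same bound.
\end{theorem}

\begin{proof}
By definition, $\MCerr_T(h)=-\sum_tf_t(h)=\Regret_T(h)-\sum_tf_t(h_t)$, and the
EVI at $y=y_t$ says $-f_t(h_t)\le\eps_t$. The second claim is
Lemma~\ref{lem:evi}.
\end{proof}

With $\eps_t=\gamma/(t(t+1))$ and $0<\gamma\le B$, the additive term is below
$\gamma$ for all $T$.

\subsubsection{The Converse: From Multicalibration to EVIs}

\begin{theorem}[\cite{FP26}]\label{thm:converse}
Fix $h\in\cH$ and $x\in\cX$. If a forecaster guarantees $\MCerr_T(h)\le M_T$
against every adversary, then $T$ of its rounds and $T$ linear optimizations over
$\cY$ produce an $(M_T/T)$-solution of the EVI for $h(x,\cdot)$.
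\end{theorem}

\begin{proof}
Play $x_t=x$, and let $y_t$ maximize the affine function
$G_t(y)=\E_{p\sim\cD_t}[h(x,p)^\top(y-p)]$ over $\cY$. For every $y\in\cY$ we have
$\sum_tG_t(y)\le\sum_tG_t(y_t)\le M_T$. Hence $\frac1T\sum_t\cD_t$ is the required
solution.
\end{proof}

Maximizers accurate to within $\eps$ add only $\eps$ to the error. They can be
obtained from Lemma~\ref{lem:evi}, as the mean of an $\eps$-solution for the
constant operator $\nabla G_t$.

\subsection{From Multicalibration to \texorpdfstring{$\Phi$}{Phi}-Regret}

The second reduction of \cite[Theorem~5]{FP26} composes with
Theorem~\ref{thm:main} without change, and we recall their argument. Let $\cY$ be
a set of loss vectors for a compact convex action set $\cZ$, and let $\sigma(p)$
minimize $p^\top z$ over $z\in\cZ$. For a deviation $\phi:\cX\times\cZ\to\cZ$,
put $h_\phi(x,p)=\sigma(p)-\phi(x,\sigma(p))$. Optimality of $\sigma(p)$ gives
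$h_\phi(x,p)^\top p\le0$. So the regret against $\phi$ of playing $\sigma(p)$
with $p\sim\cD_t$ is
\[
  \sum_{t=1}^T\E_{p\sim\cD_t}\big[h_\phi(x_t,p)^\top y_t\big]
  \le\MCerr_T(h_\phi).
\]

\section{Algorithmic Implications for Finite Precision and Other Oracles}

The proof above is in the real-arithmetic, separation-oracle model. Here we check
that it carries over to the other usual models.

\subsection{Polynomial Bit Complexity}\label{sec:bits}

\begin{proposition}
Suppose that $B$, $R$ and $\eps$ are rational, and that $S$ and the oracle return
rational answers of length polynomial in that of their input. Then the solution
in Lemma~\ref{lem:evi} can be computed with polynomially many bit operations and
calls.
\end{proposition}

\begin{proof}
Only the choice of $g_k$ and the constant in $m$ change. Let $\lambda_k$ be the
power of two with $\sqrt\theta/3<\|\lambda_kv_k\|_{(k-1)}\le2\sqrt\theta/3$,
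found by comparing squares. Obtain $g_k$ by rounding each coordinate of
$\lambda_kv_k$ to a multiple of $1/(10nN)$, downward where $z_{k-1}$ is
nonnegative and upward elsewhere. Then $g_k^\top z_{k-1}\le0$ still holds. Also
$\|g_k-\lambda_kv_k\|\le1/(10N)\le\sqrt\theta/6$, so
$\theta/36\le\|g_k\|_{(k-1)}^2\le\theta$.

Steps 1 and 2 need only the sign condition and the upper bound $\theta$. Since
$\sum_kr_kg_k=z_N$, they give $r_k\in[\frac12,\frac32]$ and
$\|\sum_kr_k\lambda_kv_k\|\le\sqrt{m/2}+1$. Step~3 becomes
$(1+(\Lambda+1)^2)^n\ge2^{m/72}$. Thus some $m=\cO(n\log(2n/\delta))$ still
achieves accuracy $\delta$.

By Cauchy--Schwarz, $g_kg_k^\top\preceq\theta A_{k-1}$, so
$A_k\preceq(1+\theta)^NI\preceq e^{m/2}I$. The entries of $g_k$, $w_k$ and $A_k$
are therefore at most $Ne^{m/2}$ in absolute value. They are multiples of
$(10nN)^{-2}$, so they have $\cO(m)$ bits. By Cramer's rule the queries have
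polynomial length, and hence so do the responses and the weights.
\end{proof}

\subsection{Linear Optimization and Membership Oracles}\label{sec:oracles}

Given $p$, a \emph{$\tau$-oracle} returns either a point $p'\in\cY$ with
$\|p'-p\|\le\tau$, or a vector $a$ with $\frac12\le\|a\|\le1$ and
$a^\top(y-p)\ge-\tau$ for all $y\in\cY$.

\begin{proposition}
With a $\tau$-oracle for $\tau=\eps/(10RB)$, the algorithm of
Lemma~\ref{lem:evi} yields a $2\eps$-solution.
\end{proposition}

\begin{proof}
Take $B=1$. In the first case, respond with $v(y)=S(p')^\top(y-p)$ and use $p'$
as the support point. All responses still satisfy $v^\top z\le0$, and
$\|v\|\le2R$ because $|b|\le R+\tau$. In the first case
$v(y)+\tau\ge S(p')^\top(y-p')$. For a cut, $v+\tau$ is nonnegative on $\cY$ and
at least $\frac12$ at $c$. Add $\tau$ to both sides of \eqref{eq:balanced}. The
right side becomes $\eps/(5R)\le\frac14$, and the rest of the proof applies.
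\end{proof}

\paragraph{Linear Optimization.}
Lemma~\ref{lem:balance} itself provides a $\tau$-oracle. If $\|p\|>R$, then $-p$
is a separating direction. Otherwise run Algorithm~\ref{alg:balance} with
$\delta=\tau/(2R)$, answering $z$ by $(y_z-p)/(2R)$, where $y_z$ minimizes
$z^\top y$ over $\cY$. If some query has $z^\top(y_z-p)>0$, stop: $z$ is a
separating direction. If none does, the lemma gives a convex combination $p'$ of
the points $y_z$ within distance $\tau$ of $p$.

\paragraph{Membership.}
For this oracle we rely on the same classical conversion as \cite{FP26,ZAT25},
which assumes that the center $c$ is known \cite[Sections~4.3--4.4]{GLS93}. Given
$p$ and $\kappa\in(0,1)$, in oracle-polynomial time it either asserts that $p$ is
within $\kappa$ of $\cY$, or returns $a$ with $\|a\|_\infty=1$ such that
$a^\top(y-p)\ge-\kappa$ whenever the $\kappa$-ball about $y$ lies in $\cY$. For
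every $y\in\cY$, the $\kappa$-ball about $(1-\kappa)y+\kappa c$ lies in $\cY$. So
we obtain a $3R\kappa$-oracle by returning $p'=(1-\kappa)p+\kappa c$ in the first
case, and scaling $a$ down in the second.

\end{document}
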